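\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\V}{\mathbb V}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\ob}{\bar o}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\aon}{a_{\mathrm{on}}}
\newcommand{\aoff}{a_{\mathrm{off}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
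\DeclareMathOperator{\Reg}{Reg}
\title{Tight Degree-Dependent Approximation\\ for Non-Monotone DR-Submodular Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how well nonnegative DR-submodular polynomials of degree at most $m$ can be maximized in polynomial time. On the cube, and more generally over down-closed polytopes containing $\zeta\one$ for a fixed $\zeta>1/2$, we show that the best approximation coefficient is $\frac12+\Theta(1/m)$, both online and offline. The algorithm is unconditional and has $O(\sqrt T)$ regret, so the oracle barrier $1/2$ can be passed at every degree. The matching upper bound assumes that 3SAT has no randomized algorithm with running time $2^{O(s^{\delta})}$ on formulas of size $s$, for some $\delta>0$. It comes from a general reduction that turns hidden-partition oracle lower bounds into explicit polynomials of constant degree. For arbitrary down-closed polytopes, the same reduction shows that the best polynomial-time coefficient converges, as $m$ grows, to the oracle threshold $\chi$ of Chen, Gao, Lin, Sun, and Zhang. For submodular set functions of degree $m$, the coefficient is likewise $\frac12+\Theta(1/m)$ without constraints and tends to $\chi$ under a partition matroid.
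\end{abstract}

\section{Introduction}
Objectives with diminishing returns are often written down rather than queried. Cuts, coverage with bounded overlap, and models in which at most $m$ items interact at a time are all polynomials of bounded degree. Such a polynomial can be recovered from polynomially many values, so query lower bounds say nothing about it. This includes the barrier $1/2$ for unconstrained maximization \cite{fmv}, and the barrier $\chi\in[0.4641,0.4705]$ for down-closed constraints \cite{cglsz}.

We study nonnegative DR-submodular polynomials of degree at most $m$ on $[0,1]^d$, over down-closed sets that contain a diagonal point $\zeta\one$. Aggarwal and Lu \cite{al} introduced this geometric parameter and proved that the oracle coefficient for general objectives is exactly $1/2$ when $\zeta\ge1/2$. They also gave stronger algorithms for quadratics and cubics when $\zeta<1/2$. Those algorithms use decompositions special to low degree, and none of them exceeds $1/2$. Two questions remain. Does every degree bound help? And do the oracle barriers come back as computational barriers when the degree is a large constant?

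Our first main result is that, for each $\zeta>1/2$, the best polynomial-time online and offline coefficients satisfy
\begin{equation}\label{eq:main}
 \frac12+\frac{c_1}{m}\ \le\ \aon(m,\zeta)\ \le\ \aoff(m,\zeta)\ \le\ \frac12+\frac{c_2}{m}
 \qquad(m\ge2),
\end{equation}
with positive constants independent of $m$ and $d$. The case $\zeta=1$ is unconstrained maximization. Our second main result concerns arbitrary down-closed polytopes:
\begin{equation}\label{eq:limit}
 \lim_{m\to\infty}\aoff(m,0)=\chi .
\end{equation}
The upper bounds in both statements use Hypothesis~\ref{hyp}, a weak form of the randomized exponential time hypothesis. Table~\ref{tab} lists the earlier bounds.

\paragraph{Technical novelty in achievability.}
We enlarge the state of an upper-linearizable comparison \cite{pa} from a point $x$ to a pair $(x,X)$, where $X$ is a covariance matrix. The main step is a rigidity statement for double greedy. If double greedy is nearly tight, then near its output the Hessian carries substantial weight, and on average almost all of that weight is cut by the comparator. The error is linear in the excess over $1/2$, which the sharp rate requires. Bernstein's inequality turns the average into a pointwise statement at the price of a factor $m$. A clipped Gaussian perturbation with covariance $X$ then gains a constant fraction of the optimum.

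\paragraph{Technical novelty in the upper bound.}
Oracle lower bounds hide a partition of the coordinates. We let the partition encode the unique solution of a formula, and we build a constant-degree polynomial that imitates the hidden objective without knowing this solution. Approximating values is not enough, because DR-submodularity constrains every Hessian entry at every point. We therefore use a verifier whose soundness survives conditioning on any two of the positions that it reads. A moment bound for Reed--Muller codes allows us to sum over all locally accepted answers. The degree of the resulting polynomial does not depend on the accuracy.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Online achievability.} Theorem~\ref{thm:comparison} is a second-order comparison with coefficient $\frac12+c_1/m$. Corollary~\ref{cor:online} implements it with one gradient and one Hessian per round.
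\item \textbf{Offline upper bound.} Theorem~\ref{thm:hard} converts hidden-partition instances into hard explicit polynomials of the same degree.
\item \textbf{Matching bounds.} Theorem~\ref{thm:main} proves \eqref{eq:main} and \eqref{eq:limit}, and Corollary~\ref{cor:sets} gives the versions for set functions.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}llX@{}}
\toprule
Result & Coefficient & Setting\\
\midrule
\multicolumn{3}{@{}l}{\emph{Achievable coefficients}}\\
\cite{bfns,al} & $1/2$ & Any objective; the cube, or $\zeta\ge1/2$.\\
\cite{al,du} & $1/2$; $8/17$ & Degree two; degree three. Any $\zeta$.\\
\cite{cglsz} & $\chi-\varepsilon$ & Any objective and any $\zeta$.\\
Corollary~\ref{cor:online} & $1/2+c_1/m$ & Degree $m$; $\zeta>1/2$; online and offline.\\
\midrule
\multicolumn{3}{@{}l}{\emph{Computational upper bounds}}\\
\cite{fmv}; \cite{austrin} & $3/4$; $0.695$ & Sums of constant-size submodular functions; unconstrained. NP-hardness; Unique Games hardness.\\
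\cite{dv} & $1/2$ & Objectives given by programs, with no degree bound; unconstrained.\\
Theorem~\ref{thm:main} & $1/2+c_2/m$ & Degree $m$; unconstrained.\\
Theorem~\ref{thm:main} & $\chi+\varepsilon$ & Degree $m(\varepsilon)$; one partition matroid.\\
\bottomrule
\end{tabularx}
\caption{Earlier coefficients and the results of this paper.}\label{tab}
\end{table}

\section{Related Work}
\paragraph{Oracle thresholds.}
Double greedy \cite{bfns} matches the unconstrained barrier of \cite{fmv}. For down-closed sets, the coefficients $4/9$ \cite{al} and $2\sqrt3-3$ \cite{ad} were followed by the exact threshold $\chi$ \cite{cglsz}. The balanced tests that define $\chi$ extend the symmetry gap of Vondr\'ak \cite{vondrak}, and they are the input to our reduction.

\paragraph{Upper-linearizable optimization.}
The reduction from a comparison to online linear optimization is due to Pedramfar and Aggarwal \cite{pa}. Lemma~\ref{lem:identity} is a straight-line variant of the two-chain comparison in \cite{al}. Its potential comes from double greedy and its continuous versions \cite{bfns,cfk}, and its midpoint action $\frac14\one+\frac12x$ is Trevisan's rounding for directed cuts \cite{trevisan}.

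\paragraph{Polynomial structure.}
The quadratic and cubic coefficients of \cite{al} were obtained independently by Du \cite{du}, who also studies hardness for explicit quadratics. For graph cuts, semidefinite programming passes $1/2$ \cite{gw}. Clipped Gaussian perturbations are a standard way to gain from a quadratic form \cite{fl,cw,hastad}. What we add is that a profitable quadratic form exists, in every degree, whenever the first-order bound is nearly tight.

\paragraph{Upper bounds.}
Dobzinski and Vondr\'ak \cite{dv} introduced the idea of hiding a partition in an encoded Unique-SAT solution. Evaluating their objectives requires running a list decoder. To our knowledge, the best earlier bound for unconstrained objectives of bounded degree is Austrin's $0.695$ \cite{austrin}. His instances are sums of local terms that are individually submodular, and ours need not have this form. Our verifier adapts the tensor tests of \cite{almss}. Constant-degree encodings of subexponential length were used under the same hypothesis by Khot \cite{khot}.

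\section{Problem Definition and Background}
\subsection{Objectives and feasible sets}
Let $Q=[0,1]^d$. Products, squares, inequalities, and scalar maps act on vectors coordinatewise. Let $\cP_m$ be the set of polynomials of total degree at most $m$ that are nonnegative on $Q$ and \emph{DR-submodular}, meaning that every Hessian entry is nonpositive on $Q$. For $f\in\cP_m$ write
\[
 M_y(a,b)=-a^\top\nabla^2f(y)\,b .
\]
This form is nonnegative and monotone on nonnegative vectors. The gradient of $f$ is coordinatewise nonincreasing, and $f$ is concave along nonnegative directions. The feasible set is a polytope $K=\{y\in Q:Ay\le b\}$ with nonnegative rational data and $\zeta\one\in K$.

\subsection{Online and offline models}
Fix $m$ and $\zeta$. An offline algorithm receives $K$ and the rational coefficients of $f\in\cP_m$. Let $\aoff(m,\zeta)$ be the supremum of those $\alpha$ for which a randomized polynomial-time algorithm returns $y\in K$ with $\E f(y)\ge\alpha\max_Kf$.

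In the online problem, an oblivious adversary fixes $f_1,\ldots,f_T\in\cP_m$ with values in $[0,1]$. The learner plays $y_t\in K$ and then sees $f_t$. Its regret is
$\Reg_\alpha(T)=\alpha\max_{o\in K}\sum_tf_t(o)-\E\sum_tf_t(y_t)$.
Let $\aon(m,\zeta)$ be the supremum of those $\alpha$ for which a polynomial-time learner has $\Reg_\alpha(T)\le\operatorname{poly}(d)\,T^{1-\Omega(1)}$. Sampling and projections are performed to inverse-polynomial accuracy, and we suppress the resulting negligible errors.

\begin{hypothesis}\label{hyp}
For some $\delta_0>0$, no bounded-error randomized algorithm decides 3SAT on formulas of size $s$ in time $2^{O(s^{\delta_0})}$.
\end{hypothesis}

\subsection{Balanced tests}
\begin{definition}
A \emph{test} is a rational vector $q\in(0,1)^k$ together with a rational polynomial $J(u,v)$ that is nonnegative and DR-submodular on $[0,1]^{2k}$ and has $J(\one,\zero)>0$. In the coordinates $w=qu+(\one-q)v$ and $r=u-v$, write
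\begin{equation}\label{eq:Psi}
 J(u,v)=J(w,w)+\Psi(w,r).
\end{equation}
The test is \emph{$j$-flat} if every monomial of $\Psi$ has degree at least $j$ in $r$. It is \emph{balanced} if it is $2$-flat. For a feasible polytope $K_0\subseteq[0,1]^k$ containing $q$, its \emph{gap} is
$\gamma(J,K_0)=\max_{w\in K_0}J(w,w)/J(\one,\zero)$.
\end{definition}
Chen et al.\ \cite{cglsz} define $\chi$ as the infimum of $\gamma(J,[\zero,q])$ over balanced tests with strictly positive values and strictly negative Hessian entries. For each fixed $\varepsilon>0$, their Theorem~1 attains $\chi-\varepsilon$ in randomized polynomial time over down-closed convex sets, given values, gradients, and linear optimization. Their Corollary~3 does the same for submodular set functions under a matroid.

\section{Structural Results}\label{sec:structure}
Let $\cX$ be the set of positive semidefinite $d\times d$ matrices with diagonal entries at most one. For a comparator $o\in Q$, put $\ob=\one-o$ and $\eta=o-\ob$, so that $\eta\eta^\top\in\cX$.

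\begin{theorem}[Second-order comparison]\label{thm:comparison}
For every $\zeta\in(1/2,1]$ there is $c_1>0$ with the following property. For each $m\ge2$ there are a random action $H(x,X)$ and fields $g(f,x,X)$ and $G(f,x,X)$ such that
\begin{equation}\label{eq:comparison}
 \Bigl(\frac12+\frac{c_1}m\Bigr)f(o)-\E f(H)\le\ip{g}{o-x}+\ip{G}{\eta\eta^\top-X}
\end{equation}
for all $f\in\cP_m$, $x,o\in Q$, and $X\in\cX$. The law of $H$ does not depend on $f$ or $o$. The action lies in every convex down-closed set containing $x$ and $\zeta\one$.
\end{theorem}

Throughout this section, fix $(x,X)$ and put $\delta=x-\frac12\one$ and $p_\lambda=\frac12\one+\lambda\delta$. A \emph{remainder} is an expression
\begin{equation}\label{eq:remainder}
 \cR=\int\bigl(f(p_\lambda)-\tfrac12f(o)\bigr)\,d\mu(\lambda)+\E\ip{\beta\,\nabla f(Y)}{o-x}.
\end{equation}
Here $\mu$ is a nonnegative measure on $[0,1]$ and $(\beta,Y)$ is a random element of $\R^d\times Q$. Neither may depend on $f$ or $o$, and the mass of $\mu$ and $\norm\beta_\infty$ must be bounded in terms of $\zeta$ alone.

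We write $a\preceq b$ if there is one remainder for which $a\le b+\cR$ holds for all $f$ and $o$. We write $a\approx b$ if $a\preceq b$ and $b\preceq a$. These relations are transitive. They are preserved by sums, by positive multiples that depend only on $\zeta$, and by averages of uniformly bounded families. By definition, $f(p_\lambda)\preceq\frac12f(o)$, and the last term of \eqref{eq:remainder} is $\approx0$. At the end of the proof, the accumulated $\mu$ becomes part of the action and the accumulated linear term becomes $g$.

\subsection{A potential on shrinking boxes}
For $\tau\in[0,1]$ and $0\le\lambda\le1-\tau$, define three points of $Q$ and a potential by
\[
 L=p_\lambda-\tfrac\tau2\one,\qquad V=L+\tau o,\qquad U=L+\tau\one,\qquad
 \Phi(\lambda,\tau)=\tfrac14\bigl(f(L)+2f(V)+f(U)\bigr).
\]
Let $A\ge B\ge C$ be the gradients of $f$ at $L\le V\le U$. The box $[L,U]$ at $(\lambda,\tau)$ contains the box at $(\lambda',\tau')$ whenever $|\lambda'-\lambda|\le\tau-\tau'$.

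\begin{lemma}[Potential identity]\label{lem:identity}
For $\theta\in[0,1]$ and $q=p_\theta$,
\begin{align}
 (\theta\partial_\lambda-\partial_\tau)\Phi
 ={}&\tfrac\theta2\ip{\delta^2}{A-C}+\tfrac12\ip{(\one-q)o}{A-B}+\tfrac12\ip{q\ob}{B-C}\nonumber\\
 &+\tfrac{2\theta-1}4\ip{\delta}{A+C}-\tfrac12\ip{(\one-q)A+qC}{o-x}.\label{eq:identity}
\end{align}
The first three terms are nonnegative.
\end{lemma}
\begin{proof}
In this direction, $L,V,U$ have velocities $q$, $q-o$, and $q-\one$. Since $q-o=q\ob-(\one-q)o$,
\[
 (q-o)B=(\one-q)o(A-B)+q\ob(B-C)+q\ob C-(\one-q)oA .
\]
Replacing $o$ by $x$ in the last two summands produces the last term of \eqref{eq:identity}. The remaining coefficients of $A$ and $C$ in the derivative are
\[
 \tfrac14q-\tfrac12(\one-q)x=\tfrac{2\theta-1}4\delta+\tfrac\theta2\delta^2,\qquad
 \tfrac12q(\one-x)-\tfrac14(\one-q)=\tfrac{2\theta-1}4\delta-\tfrac\theta2\delta^2.\qedhere
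\]
\end{proof}

Call the box at $(\lambda,\tau)=(\frac18,\frac34)$ the \emph{reference box}. Its corners satisfy $L\in[\frac1{16},\frac3{16}]^d$ and $U\in[\frac{13}{16},\frac{15}{16}]^d$. Let $w=A-C$ at this box, so that $\partial_if$ varies by at most $w_i$ on it. Put $\Omega=\ip\one w$ and $I=\ip{\delta^2}w$. Concavity along $\one$ bounds each of $\ip\one A$ and $-\ip\one C$ by $16\max_Qf$. Lemma~\ref{lem:sample} then gives
\begin{equation}\label{eq:Omega}
 \Omega\le128f(p_0)\preceq64f(o).
\end{equation}

The path $\lambda=\frac78-\tau$, $0\le\tau\le\frac34$, shrinks the reference box to $z=p_{7/8}$. A subscript $\tau$ refers to this path, so
\[
 L_\tau=z-\tau x,\qquad V_\tau=z+\tau(o-x),\qquad U_\tau=z+\tau(\one-x).
\]
The quantity $D(\tau)=\ip o{A_\tau-B_\tau}+\ip\ob{B_\tau-C_\tau}\ge0$ measures how far $f$ is from affine along the two sides that meet at $V_\tau$. Put $\bar D=\int_0^{3/4}D$.

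\begin{lemma}[Small slack]\label{lem:slack}
We have $I\preceq0$ and $\bar D\preceq0$, and $\Phi_\tau\approx\frac12f(o)$ for $0\le\tau\le\frac34$.
\end{lemma}
\begin{proof}
For $\theta=\frac12$ the fourth term of \eqref{eq:identity} vanishes. Integrate from $(\lambda,\tau)$ to $(\lambda+\frac\tau2,0)$, and separately from $(0,1)$ to $(\frac18,\frac34)$. On the second segment $A-C\ge w$, and $\Phi(0,1)\ge\frac12f(o)$. Hence
\begin{equation}\label{eq:half}
 \Phi(\lambda,\tau)\preceq f(p_{\lambda+\tau/2})\preceq\tfrac12f(o),\qquad
 \tfrac12f(o)+\tfrac1{16}I\preceq\Phi(\tfrac18,\tfrac34).
\end{equation}
Together these give $I\preceq0$.

Now leave the reference box along $\theta=0$ and along $\theta=1$. For $\theta=1$, the first three terms of \eqref{eq:identity} sum to at least $D/8$, because $\one-x+\delta^2$ and $x+\delta^2$ are at least $\frac14\one$. Write $F(\lambda,\tau)=\ip\delta{A+C}$. Adding the two integrated identities gives
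\begin{equation}\label{eq:twopaths}
 f(o)+\frac18\int_\tau^{3/4}D+\frac14\int_\tau^{3/4}\bigl[F(\tfrac78-t,t)-F(\tfrac18,t)\bigr]dt
 \preceq\Phi(\tfrac18,\tau)+\Phi_\tau .
\end{equation}
Since $2\delta_i\delta_k\le\delta_i^2+\delta_k^2$,
\[
 -\partial_\lambda F=M_L(\delta,\delta)+M_U(\delta,\delta)\le M_L(\delta^2,\one)+M_U(\delta^2,\one)=2\,\partial_\tau\ip{\delta^2}{A-C}.
\]
The right side is nonnegative. All boxes between the two paths lie in the reference box, so its integral over that triangle is at most $\frac32I$. The second integral in \eqref{eq:twopaths} is therefore at least $-\frac32I$, and it can be dropped. By \eqref{eq:half},
\[
 f(o)+\frac18\int_\tau^{3/4}D\preceq\tfrac12f(o)+\Phi_\tau\preceq f(o),
\]
which proves the other two claims.
\end{proof}
Consequently, any quantity whose absolute value is $O(\bar D+I)$ is $\approx0$.

\subsection{Rigidity near the endpoint}
Put $\psi(\tau)=f(V_\tau)$ and $S(\tau)=\ip\eta{B_\tau}$. For a function $\varphi$ of $\tau$, let
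\[
 \Delta\varphi=16\Bigl(\int_{1/2}^{3/4}\varphi-\int_{1/4}^{1/2}\varphi\Bigr).
\]
This is the average of $\varphi'$ against a probability density on $[\frac14,\frac34]$.

\begin{lemma}[Quadratic profile]\label{lem:profile}
Let $b=\frac{16}9\bigl(2\psi(\frac34)-f(o)\bigr)$. Then $b\ge\frac12f(o)$, $\ \Delta(2\psi-\tau\psi')\approx0$, and $\Delta S\approx2b$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sample} gives $\psi(\frac34)\ge(\frac{13}{16})^2f(o)$, so $b\ge\frac{41}{72}f(o)$. Let $\omega(\tau)=f(L_\tau)+f(U_\tau)$. Gradient monotonicity on the segments from $L_\tau$ to $V_\tau$ and from $V_\tau$ to $U_\tau$ gives the first relation below, and differentiation gives the second:
\begin{equation}\label{eq:omega}
 \tau S\le2\psi-\omega\le\tau(S+D),\qquad \omega'=-S-D+\ip{A_\tau+C_\tau}{o-x}.
\end{equation}
Since $\omega+2\psi=4\Phi_\tau$, it follows that
\[
 \tau^3\frac d{d\tau}\frac{f(o)-\omega}{\tau^2}=2\omega-\tau\omega'-2f(o)
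 =4\Phi_\tau-2f(o)-\tau\ip{A_\tau+C_\tau}{o-x}+O(D).
\]
Divide by $\tau^3$ and integrate up to $\frac34$. For $\tau\in[\frac14,\frac34]$, Lemma~\ref{lem:slack} gives
$(f(o)-\omega(\tau))/\tau^2\approx\frac{16}9(f(o)-\omega(\frac34))\approx b$. Thus
\[
 \omega(\tau)\approx f(o)-b\tau^2,\qquad 2\psi(\tau)\approx f(o)+b\tau^2 .
\]
On each of the two intervals in $\Delta$, integration by parts gives $\int(2\psi-\tau\psi')=3\int\psi-[\tau\psi]\approx\frac14f(o)$. This proves the second claim. By \eqref{eq:omega},
$\Delta S\approx-16\bigl(\omega(\frac34)-2\omega(\frac12)+\omega(\frac14)\bigr)\approx2b$.
\end{proof}

We next move away from the path. Put
\[
 n=x(\one-x),\qquad u=o(\one-x),\qquad v=\ob x,\qquad Z=\{z+n\xi:\norm\xi_\infty\le\tfrac14\}.
\]
Then $u-v=o-x$, and $Z\subseteq[L_{1/4},U_{1/4}]$ lies in the reference box. For $y\in Z$, define $\varphi^+_y(\tau)=f(oU_\tau+\ob y)$, $\varphi^-_y(\tau)=f(oy+\ob L_\tau)$, and
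\[
 \cE^+(y)=\ip u{\nabla f(y)}-\Delta\varphi_y^+,\qquad
 \cE^-(y)=-\ip v{\nabla f(y)}-\Delta\varphi_y^- .
\]
Both $\varphi_y^\pm$ are concave, so $\Delta\varphi_y^\pm$ is at most the derivative at $\frac14$. Therefore
\begin{equation}\label{eq:defects}
 \begin{aligned}
 \cE^+(y)&\ge\ip u{\nabla f(y)-\nabla f(oU_{1/4}+\ob y)}\ge0,\\
 \cE^-(y)&\ge\ip v{\nabla f(oy+\ob L_{1/4})-\nabla f(y)}\ge0.
 \end{aligned}
\end{equation}
Let $\kappa\in(0,\frac1{16}]$ be a constant depending only on $\zeta$, and let $s$ be uniform on $[-\kappa,\kappa]$. Put $\bar f(y)=\E_sf(y+sn)$ and $\bar M_y=\E_sM_{y+sn}$. Whenever $y\pm\kappa n\in Z$,
\begin{equation}\label{eq:rows}
 \bar M_y(e_i,n)=\frac{\partial_if(y-\kappa n)-\partial_if(y+\kappa n)}{2\kappa}\le\frac{w_i}{2\kappa}.
\end{equation}
Call a random point \emph{centered} if its mean is $z$ and its law does not depend on $f$ or $o$.

\begin{lemma}[Rigidity at centered points]\label{lem:rigidity}
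Every centered $Y\in Z$ satisfies $\E\,\cE^+(Y)\approx0$ and $\E\,\cE^-(Y)\approx0$. If also $Y\pm\kappa n\in Z$, then $\frac18f(o)\preceq\E\bar M_Y(n,n)$.
\end{lemma}
\begin{proof}
For $\tau\in[\frac14,\frac34]$, the argument of $\varphi_y^+$ is $V_\tau+\ob(y-L_\tau)\in[V_\tau,U_\tau]$. The argument of $\varphi_y^-$ is $V_\tau-o(U_\tau-y)\in[L_\tau,V_\tau]$. Linearizing at $V_\tau$ costs at most $D(\tau)$ in each case:
\begin{equation}\label{eq:linearize}
 \begin{aligned}
 \varphi_y^+&=\psi+\tau\ip v{B_\tau}+\ip{\ob B_\tau}{y-z}+O(D),\\
 \varphi_y^-&=\psi-\tau\ip u{B_\tau}+\ip{oB_\tau}{y-z}+O(D).
 \end{aligned}
\end{equation}
Add these equations and use $\E Y=z$ and $\psi'=\ip{u-v}{B_\tau}$. Lemma~\ref{lem:profile} gives
\[
 \E[\cE^+(Y)+\cE^-(Y)]=\E\ip{\nabla f(Y)}{o-x}-\Delta(2\psi-\tau\psi')+O(\bar D)\approx0 .
\]
Both summands are nonnegative, which proves the first claim.

Subtracting the equations in \eqref{eq:linearize} gives, for a number $a$ independent of $y$,
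\[
 \ip{u+v}{\nabla f(y)}=a-\ip{\eta\,\Delta B}{y-z}+\cE^+(y)-\cE^-(y)+O(\bar D).
\]
Evaluate this at $Y-\kappa n$ and at $Y+\kappa n$. The equal mixture of these points is centered, so the first claim removes the $\cE^\pm$ terms. Since $n=\frac14\one-\delta^2$ and $|\Delta B|\le4w$,
\[
 \E\ip{u+v}{\nabla f(Y-\kappa n)-\nabla f(Y+\kappa n)}\approx2\kappa\ip{\eta\,\Delta B}n
 =\tfrac\kappa2\Delta S+O(I)\approx\kappa b .
\]
Finally, $u+v=2n+(\one-2x)(o-x)$, so $u+v$ may be replaced by $2n$. By \eqref{eq:rows}, $\E\bar M_Y(n,n)\approx b/4\ge f(o)/8$.
\end{proof}

\subsection{The gain from bounded degree}
The next lemma is the only place in this section where the degree is used.

\begin{lemma}[Curvature toward the comparator]\label{lem:curvature}
Let $Y=z+n\xi$ be centered, with $\norm\xi_\infty\le\frac1{16}$. For some remainder $\cR$,
\[
 -\E\bar M_Y(n\eta,n\eta)\ge\tfrac1{16}f(o)-m\cR .
\]
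\end{lemma}
\begin{proof}
Fix a value $y$ of $Y$, and let $P(a)=\bar M_{y+ano}(no,no)$. This is a polynomial of degree less than $m$. For $|a|\le\frac18$, \eqref{eq:rows} and $n\le\frac14\one$ give $0\le P(a)\le\Omega/(8\kappa)$. Bernstein's inequality then gives $|P'(a)|\le2m\Omega/\kappa$ for $|a|\le\frac1{16}$. With $a_0=2^{-12}\kappa/m$,
\[
 P(0)\le\frac1{a_0}\int_0^{a_0}P+2^{-12}\Omega .
\]
Write $y_s=y+sn$. We have $no\le u$ and $y_s+a_0no\le oU_{1/4}+\ob y_s$, so \eqref{eq:defects} gives
\[
 \int_0^{a_0}P=\E_s\ip{no}{\nabla f(y_s)-\nabla f(y_s+a_0no)}\le\E_s\,\cE^+(y_s).
\]
The same argument along $-n\ob$ bounds $\bar M_y(n\ob,n\ob)$ with $\cE^-$ in place of $\cE^+$. By the parallelogram law,
\begin{align*}
 -\bar M_y(n\eta,n\eta)&=\bar M_y(n,n)-2\bar M_y(no,no)-2\bar M_y(n\ob,n\ob)\\
 &\ge\bar M_y(n,n)-2^{-10}\Omega-\frac{2^{13}m}\kappa\,\E_s\bigl[\cE^+(y_s)+\cE^-(y_s)\bigr].
\end{align*}
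Average over $Y$. Apply Lemma~\ref{lem:rigidity} to $Y$ and to $Y+sn$, and use $2^{-10}\Omega\preceq\frac1{16}f(o)$ from \eqref{eq:Omega}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $\rho=(\zeta-\frac12)/8\le\frac1{16}$. Fix an odd $C^2$ function $h:\R\to[-\rho,\rho]$ with $h(a)=a$ for $|a|\le\rho/2$, with $0\le h'\le1$, and with $h''$ bounded. For $\sigma>0$, put $\kappa=\sigma^2$ and $\pi=2\exp(-\rho^2/(8\sigma))$. Choose $\sigma$, depending only on $\zeta$, so small that
\[
 \kappa\le\rho,\qquad 64\kappa\le\sigma/128,\qquad 64\pi\bigl(\kappa^{-1}+\norm{h''}_\infty\bigr)\le1/32 .
\]
Let $\Gamma\sim N(0,X)$ and $Y_t=z+n\,h(\sqrt t\,\Gamma)$ for $0\le t\le\sigma$. Each $Y_t$ satisfies the hypothesis of Lemma~\ref{lem:curvature}. Write $h_i'=h'(\sqrt t\,\Gamma_i)$, and define $h_i''$ similarly. Gaussian integration by parts gives
\[
 2\frac d{dt}\E\bar f(Y_t)=-\E\sum_{i,k}X_{ik}n_in_kh_i'h_k'\bar M_{Y_t}(e_i,e_k)+\E\sum_iX_{ii}n_ih_i''\,\partial_i\bar f(Y_t).
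\]
For each $i$, we have $h_i'=1$ and $h_i''=0$ outside an event of probability at most $\pi$. By \eqref{eq:rows} and $|X_{ik}|\le1$, replacing $h_i'h_k'$ by one changes the first expectation by at most $\pi\Omega/\kappa$. In the second, $\E h_i''=0$, so we may subtract $\partial_if(z)$ from $\partial_i\bar f(Y_t)$. That expectation is then at most $\pi\norm{h''}_\infty\Omega$ in absolute value. By \eqref{eq:Omega}, the sum of the two errors is $\preceq\frac1{32}f(o)$.

Let $N_t$ be the matrix with entries $n_in_k\E\bar M_{Y_t}(e_i,e_k)$. It does not depend on $o$. Lemma~\ref{lem:curvature} bounds $-\ip{N_t}{\eta\eta^\top}$ from below, and hence
\[
 2\frac d{dt}\E\bar f(Y_t)\ge\tfrac1{32}f(o)-m\cR_t+\ip{N_t}{\eta\eta^\top-X}.
\]
At $t=0$ we have $\bar f(z)\ge f(z)-\kappa\Omega$, and $f(z)=\Phi_0\approx\frac12f(o)$ by Lemma~\ref{lem:slack}. Integrating over $[0,\sigma]$ yields a remainder $\cR$ with
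\begin{equation}\label{eq:final}
 \frac\sigma{128}f(o)\le\bigl(\E\bar f(Y_\sigma)-\tfrac12f(o)\bigr)+m\cR-\frac12\int_0^\sigma\ip{N_t}{\eta\eta^\top-X}\,dt .
\end{equation}
Let $\mu$ and $(\beta,Y)$ be the data of $\cR$, and put $\Lambda=1+m\,\mu([0,1])=O_\zeta(m)$. With probability $1/\Lambda$, let $H=Y_\sigma+sn$. Otherwise let $H=p_\lambda$, with $\lambda$ drawn in proportion to $\mu$. Dividing \eqref{eq:final} by $\Lambda$ gives \eqref{eq:comparison} with
\begin{equation}\label{eq:fields}
 g=\frac m\Lambda\E[\beta\,\nabla f(Y)],\qquad G=-\frac1{2\Lambda}\int_0^\sigma N_t\,dt .
\end{equation}

For feasibility, $p_\lambda$ is a convex combination of $x$ and $\frac12\one\le\zeta\one$. Also,
\[
 \zero\le Y_\sigma+sn\le z+\tfrac\rho2\one=\tfrac78x+\tfrac18\bigl(\tfrac12+4\rho\bigr)\one\le\tfrac78x+\tfrac18\zeta\one .\qedhere
\]
\end{proof}

\section{Online Achievability}
The learner keeps a state $(x_t,X_t)\in K\times\cX$ and plays a draw of $H(x_t,X_t)$. It then samples the expectations in \eqref{eq:fields} for $f_t$ and takes a step of projected ascent \cite{zinkevich}. The laws produced in Section~\ref{sec:structure} are finite mixtures of explicit distributions on a few real parameters and one Gaussian vector, so they can be sampled efficiently.

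\begin{corollary}[Online guarantee]\label{cor:online}
For $\zeta>1/2$, this learner has $\Reg_{1/2+c_1/m}(T)=O_\zeta(m^4d^2\sqrt T)$. Each round uses one gradient, one Hessian, and one projection onto each of $K$ and $\cX$.
\end{corollary}
\begin{proof}
Markov's inequality for polynomials bounds the first partial derivatives of $f_t$ by $2m^2$ and the second ones by $4m^4$. One sample of each expression in \eqref{eq:fields} is therefore an unbiased estimate of $(g,G)$ with Euclidean norm $O_\zeta(m^4d)$. The set $K\times\cX$ has diameter at most $3d$. Projected ascent thus has expected linear regret $O_\zeta(m^4d^2\sqrt T)$ against the fixed point $(o,\eta\eta^\top)$. Summing \eqref{eq:comparison} over the rounds proves the claim.
\end{proof}

\section{Offline Upper Bound}
The notation of Section~\ref{sec:structure} is not used here. A \emph{lift} of $K_0\subseteq[0,1]^k$ has $k$ blocks of $N$ coordinates, and it consists of the points whose vector of block means lies in $K_0$.

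\begin{theorem}[From flat tests to explicit polynomials]\label{thm:hard}
Assume Hypothesis~\ref{hyp}. There is an integer $j_0$, depending only on $\delta_0$, with the following property. Let $J$ be a $j_0$-flat test of degree at most $m$, where $m\ge2$, let $K_0\ni q$ be a feasible polytope, and let $\varepsilon>0$. Then no randomized polynomial-time algorithm attains coefficient $\gamma(J,K_0)+\varepsilon$ for objectives in $\cP_m$ over lifts of $K_0$.
\end{theorem}

\subsection{An algebraic verifier}
Fix an integer $\nu$, let $n=\ell^\nu$, and let $\F$ be a field of prime order $p\in[n,2n]$. Asymptotic notation refers to $n\to\infty$ with $\nu$ and $J$ fixed. A \emph{system} is an array $(A_{cij})_{0\le c,i,j<n}$ over $\F$ with some entry $A_{c_0i_0j_0}=1$. A \emph{solution} is a vector $s\in\F^n$ with $s_0=1$ and $\sum_{i,j}A_{cij}s_is_j=0$ for every $c$. Let $\V=((\F^\ell)^{\otimes5})^\nu$. A polynomial over $\F$ is \emph{low} if its degree is at most $\nu$.

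\begin{lemma}[Verifier]\label{lem:verifier}
Each solution $s$ has a low encoding $P_s:\V\to\F$, and there is a verifier with the following properties. It uses $O(\ell^5)$ random field elements and makes $b=3\nu+5$ nonadaptive queries. It always accepts an encoding. It accepts any other low polynomial with probability at most $5\nu/p$.
\end{lemma}
\begin{proof}
Identify the indices $0,\ldots,n-1$ with $[\ell]^\nu$. For $x\in(\F^\ell)^\nu$, put $x_{[i]}=\prod_{a\le\nu}x_{a,i_a}$, and let $\epsilon_i=(e_{i_a})_{a\le\nu}$. Write $[x^1,\ldots,x^5]=(x^1_a\otimes\cdots\otimes x^5_a)_{a\le\nu}\in\V$. The $\nu$-linear forms $P$ on $\V$ correspond bijectively to five-index arrays $T$ through
\[
 P[x^1,\ldots,x^5]=\sum T_{ciji'j'}\,x^1_{[c]}x^2_{[i]}x^3_{[j]}x^4_{[i']}x^5_{[j']} .
\]
Let $P_s$ have the array $A_{cij}s_{i'}s_{j'}$. Given a low $P$, put $S(x)=P[\epsilon_{c_0},\epsilon_{i_0},\epsilon_{j_0},x,\epsilon_0]$. The verifier checks the following identities at random arguments:
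\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $P$ is linear in each of the $\nu$ factors of $\V$, using three queries per factor;
\item $S(\epsilon_0)=1$;
\item $P[x^1,\ldots,x^5]=S(x^4)S(x^5)\sum A_{cij}x^1_{[c]}x^2_{[i]}x^3_{[j]}$;
\item $P\bigl((x_a\otimes\Theta)_{a\le\nu}\bigr)=0$, where $\Theta=\sum_{\alpha,\beta\le\ell}e_\alpha\otimes e_\beta\otimes e_\alpha\otimes e_\beta$.
\end{enumerate}
Identities (a)--(c) hold exactly when $P$ has the array $A_{cij}s_{i'}s_{j'}$ for some $s$ with $s_0=1$. The left side of (d) is then $\sum_cx_{[c]}\sum_{i,j}A_{cij}s_is_j$. Hence all the identities hold exactly for encodings of solutions. Each has degree at most $5\nu$, so the Schwartz--Zippel lemma completes the proof.
\end{proof}

\subsection{Local correlations}
A \emph{view} consists of the verifier's randomness and a linear map $W:\F^{b+4}\to\V$. The images of the first $b$ unit vectors are the verifier's queries, and the last four images are independent and uniform. A low polynomial $R$ on $\F^{b+4}$ is \emph{accepted} if the verifier accepts the answers $R(e_1),\ldots,R(e_b)$. Let $D=\binom{b+4+\nu}{\nu}$ be the dimension of the space of low polynomials on $\F^{b+4}$.

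Call a list of at most two points $t\in\F^{b+4}$ \emph{generic} if their projections to the last four coordinates are linearly independent. A \emph{pinned view} is a view conditioned on prescribed values of $W$ at a generic list, which may be empty. Before conditioning, these values are uniform and independent of the verifier's randomness. Pinning therefore does not change the law of that randomness. Moreover, $W$ remains uniform on a complement of a subspace of codimension at least two. Thus a pinned view satisfies
\begin{equation}\label{eq:pairwise}
 (W(t_1),W(t_2))\text{ is uniform on }\V^2\text{ for all but a }2/p\text{ fraction of pairs }(t_1,t_2).
\end{equation}

From now on, suppose that the system has at most one solution, and let $P_*$ be its encoding. If there is no solution, statements about $P_*$ are omitted.

\begin{lemma}[Local correlations]\label{lem:local}
For $\xi\in\V$, let $\phi_\xi:\F\to\R^k$ satisfy $\sum_a\norm{\phi_\xi(a)}^2\le1$. Put
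\[
 r_{W,R}=\E_t\,\phi_{W(t)}(R(t)),\qquad r_*=\E_\xi\,\phi_\xi(P_*(\xi)).
\]
The following hold uniformly over $\phi$ and over pinned views.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For every $W$, we have $\sum_R\norm{r_{W,R}}^{3D}\le1+o(1)$, where the sum is over all low $R$.
\item $\E\norm{r_{W,P_*\circ W}-r_*}=o(1)$.
\item $\E\sum\norm{r_{W,R}}^{3D+1}=o(1)$, where the sum is over accepted $R\ne P_*\circ W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The sum is at most $\E_{t_1,\ldots,t_{3D}}\sum_R\prod_j\norm{\phi_{W(t_j)}(R(t_j))}$. Call a set of $D$ points interpolating if evaluation on it is a bijection from the low polynomials to $\F^D$. Suppose that the $t_j$ contain two disjoint interpolating sets. Drop the other factors, which are at most one, and apply Cauchy--Schwarz. The inner sum is then at most one.

We search for the two sets greedily. While the current set is incomplete, some nonzero low polynomial vanishes on it. The next point extends the set unless it is a zero of this polynomial, which has probability at most $\nu/p$. The search fails only after $D+1$ such events, so it fails with probability at most $2^{3D}(\nu/p)^{D+1}$. On failure the inner sum is at most $p^D$. This proves (i).

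(ii) Expanding the square and using \eqref{eq:pairwise} gives $\E\norm{r_{W,P_*\circ W}-r_*}^2\le8/p$.

(iii) Fix $\epsilon\in(0,1)$. By (i), it suffices to show the following for large $p$: with probability at least $1-\epsilon$, no accepted $R\ne P_*\circ W$ has $\norm{r_{W,R}}>2\epsilon$. Suppose this fails.

Let $S_\xi=\{a:\norm{\phi_\xi(a)}>\epsilon\}$, so $|S_\xi|\le\epsilon^{-2}$. Let $\mathcal L$ be the set of low $P$ with $\Pr_\xi[P(\xi)\in S_\xi]\ge\epsilon^4/10$. Any $l$ distinct members of $\mathcal L$ force $\E|S_\xi|\ge l\epsilon^4/10-l^2\nu/p$. Hence $|\mathcal L|\le20\epsilon^{-6}$ for large $p$. Put $S'_\xi=S_\xi\setminus\{P(\xi):P\in\mathcal L\}$.

By Lemma~\ref{lem:verifier}, some member of $\mathcal L\setminus\{P_*\}$ is accepted with probability only $o(1)$. So, with probability at least $\epsilon/2$, there is a low $R_W$ with $\norm{r_{W,R_W}}>2\epsilon$ that differs from $P\circ W$ for every $P\in\mathcal L$. This polynomial satisfies
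\[
 \Pr_t\bigl[R_W(t)\in S'_{W(t)}\bigr]\ge\epsilon-|\mathcal L|\nu/p\ge\epsilon/2 .
\]
For the remaining views set $R_W=0$. Choose $T(\xi)$ uniformly from $S'_\xi$ when this set is nonempty, and let $T(\xi)=\xi_1^{\nu+1}$ otherwise, where $\xi_1\in\F$ is the first coordinate. For some outcome of these choices, $\Pr_{W,t}[R_W(t)=T(W(t))]\ge\epsilon^4/4$.

Restrict $R_W$ to a random line $t_1+\lambda t_2$. By \eqref{eq:pairwise}, the image of this line is within statistical distance $O(1/p)$ of a uniform line of $\V$. The expected agreement of $T$ with the best low polynomial on a uniform line is therefore at least $\epsilon^4/4-O(1/p)$. Theorem~\ref{thm:ldt} gives a low $P$ that agrees with $T$ on an $\epsilon^4/5$ fraction of $\V$. It agrees with $\xi_1^{\nu+1}$ on at most a $(\nu+1)/p$ fraction. Thus $P(\xi)\in S'_\xi$ for an $\epsilon^4/10$ fraction of points. Then $P\in\mathcal L$, which contradicts the definition of $S'_\xi$.
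\end{proof}

\subsection{The explicit objective}
Let $g$ be a common denominator of the $q_i$, and write the elements of $\F$ in binary. Let $\mathcal H$ consist of the maps $h(a)=\ip\alpha{\operatorname{bits}(a)}+\beta\bmod g$, indexed by their coefficients $(\alpha,\beta)$. Then $|\mathcal H|=p^{O(1)}$. For uniform $h$, the values $h(a)\in\{0,\ldots,g-1\}$ are uniform and pairwise independent.

The variables are $y_{i,\xi,h}\in[0,1]$ for $i\in[k]$, $\xi\in\V$, and $h\in\mathcal H$. Each block $i$ has size $N=|\V||\mathcal H|$, and we let $w_i$ be its mean. Define
\[
 \theta_{i,h}(a)=\frac{\mathbf 1\{h(a)<q_ig\}-q_i}{q_i(1-q_i)},\qquad
 \phi_\xi(a)=\bigl(\E_h[\theta_{i,h}(a)\,y_{i,\xi,h}]\bigr)_{i\le k}.
\]
For fixed $i$, the functions $h\mapsto\theta_{i,h}(a)$ are orthogonal. Bessel's inequality gives $\sum_a\norm{\phi_\xi(a)}^2=O(1)$, so Lemma~\ref{lem:local} applies after a constant rescaling.

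If a solution exists, \emph{mark} the variables with $h(P_*(\xi))<q_ig$. They form a $q_i$ fraction of block $i$. Let $u_i$ and $v_i$ be the means of the marked and unmarked variables of that block. Then $w=qu+(\one-q)v$ and $r_*=u-v$. Put $f_*(y)=J(u,v)$. If there is no solution, put $f_*(y)=J(w,w)$ and $r_*=\zero$. In both cases $f_*$ is nonnegative and DR-submodular, and $f_*=J(w,w)+\Psi(w,r_*)$ by \eqref{eq:Psi}.

\begin{lemma}[Imitating the hidden objective]\label{lem:compile}
Let $J$ be $(3D+3)$-flat and of degree at most $m$, where $m\ge2$, and fix $\epsilon'>0$. From a system one can compute, in time $p^{O(\ell^5)}$, a rational polynomial $f$ of degree at most $m$. If $n$ is large and the system has at most one solution, then $f\in\cP_m$ and $f_*\le f\le f_*+\epsilon'$ on the cube.
\end{lemma}
\begin{proof}
Define
\begin{equation}\label{eq:f0}
 f_0(y)=J(w,w)+\E_W\sum_{R\text{ accepted}}\Psi(w,r_{W,R}).
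\end{equation}
The vectors $w$ and $r_{W,R}$ are linear in $y$, so $f_0$ has degree at most $m$. We compute it by enumerating all views and all $R$, which does not require knowing $P_*$.

Let $\Psi'$ be $\Psi$ or one of its partial derivatives of order at most two. On bounded sets, $\Psi'$ is Lipschitz and is $O(\norm r^{3D+1})$. By Lemma~\ref{lem:local}, $\sum_R|\Psi'(w,r_{W,R})|=O(1)$ for every $W$. The same lemma shows that, under a pinned view, the accepted $R\ne P_*\circ W$ contribute $o(1)$ in expected absolute value. The term $R=P_*\circ W$ is within $o(1)$ of $\Psi'(w,r_*)$ in expectation. Taking $\Psi'=\Psi$ gives $f_0=f_*+o(1)$ uniformly on the cube.

We now compare Hessians. Let $\partial$ and $\partial'$ denote $N$ times the derivatives in $y_{i,\xi,h}$ and $y_{i',\xi',h'}$. Then
\[
 \partial w=e_i,\qquad \partial r_*=\theta_{i,h}(P_*(\xi))\,e_i,\qquad
 \partial r_{W,R}=\E_t\bigl[\,|\V|\,\mathbf 1\{W(t)=\xi\}\,\theta_{i,h}(R(t))\bigr]e_i .
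\]
By the chain rule, $\partial\partial'$ applied to the expectation in \eqref{eq:f0} gives four terms. The term with two $r$-derivatives is
\[
 \E_{t,t'}\E_W\Bigl[\,|\V|^2\,\mathbf 1\{W(t)=\xi,\ W(t')=\xi'\}
 \sum_{R\text{ accepted}}\Psi_{r_ir_{i'}}(w,r_{W,R})\,\theta_{i,h}(R(t))\,\theta_{i',h'}(R(t'))\Bigr].
\]
For generic $(t,t')$, the weight in front of the sum is the density of a pinned view. On that view, $R=P_*\circ W$ has $R(t)=P_*(\xi)$ and $R(t')=P_*(\xi')$. The inner expectation is therefore the corresponding term of $\partial\partial'f_*$, up to $o(1)$. The nongeneric pairs contribute $O(\varrho(\xi,\xi'))$, where
\[
 \varrho(\xi,\xi')=|\V|^2\Pr_{W,t,t'}\bigl[W(t)=\xi,\ W(t')=\xi',\ (t,t')\text{ is not generic}\bigr].
\]
The two mixed terms are handled in the same way by pinning one point. Their nongeneric contributions are $O(\bar\varrho(\xi))$ and $O(\bar\varrho(\xi'))$, where $\bar\varrho(\xi)=\E_{\xi'}\varrho(\xi,\xi')$. The term with two $w$-derivatives needs no pinning.

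Fix a small rational $\epsilon>0$. For a constant $C$ and all large $n$, we have shown that
\[
 |\partial\partial'f_0-\partial\partial'f_*|\le E(\xi,\xi'):=\epsilon+C\bigl(\varrho(\xi,\xi')+\bar\varrho(\xi)+\bar\varrho(\xi')\bigr)
\]
everywhere on the cube. The kernel $E$ is symmetric, explicitly computable, and independent of $y$. Its mean is $\epsilon+O(1/p)$. With $\Sigma_\xi=\E_h\sum_iy_{i,\xi,h}\in[0,k]$, put
\[
 f=f_0+\epsilon+\E_{\xi,\xi'}\bigl[E(\xi,\xi')\,(k^2-\Sigma_\xi\Sigma_{\xi'})\bigr].
\]
Then $\partial\partial'f=\partial\partial'f_0-2E(\xi,\xi')\le0$. For large $n$ we also have $f_*\le f\le f_*+(2+2k^2)\epsilon$. Take $\epsilon\le\epsilon'/(2+2k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a formula of size $s$, the isolation procedure of Valiant and Vazirani \cite{vv} produces a circuit of size $O(s^{C_0})$, where $C_0$ is absolute. The circuit is unsatisfiable if the formula is. Otherwise it has exactly one satisfying input with probability $\Omega(1/s)$.

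Write the circuit with NAND gates and introduce one unknown per input and per gate. Impose $s_i^2=s_is_0$ at inputs, $s_ls_0=s_0^2-s_is_j$ at gates, and $s_{\rm out}s_0=s_0^2$. Pad the size to a $\nu$th power with new unknowns satisfying $s_is_0=0$. This gives a system with $n=O(s^{C_0})$ whose solutions correspond bijectively to the satisfying inputs. Fix $\nu>6C_0/\delta_0$, and let $j_0=3D+3$.

Let $S=\max_{w\in K_0}J(w,w)$ and $\epsilon'=\frac\varepsilon2J(\one,\zero)$. Construct $f$ by Lemma~\ref{lem:compile}, and let $K$ be the lift of $K_0$. If there is no solution, then $f\le S+\epsilon'$ on $K$. If there is exactly one, then the indicator of the marked variables has block means $q$, so it lies in $K$, and its value is at least $J(\one,\zero)$.

In the second case, an algorithm with coefficient $\gamma(J,K_0)+\varepsilon$ returns expected value at least $S+2\epsilon'$. Since $f$ is bounded by a constant, the value exceeds $S+\epsilon'$ with constant probability. Run the algorithm for its polynomial time bound, and accept if it returns a feasible point of value greater than $S+\epsilon'$. An unsatisfiable formula is never accepted. Thus $O(s)$ independent repetitions decide 3SAT in time $p^{O(\ell^5)}=2^{O(n^{6/\nu})}=2^{O(s^{\delta_0})}$, contrary to Hypothesis~\ref{hyp}.
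\end{proof}

\subsection{Flat tests}
The first test is a polynomial version of the instance of \cite{fmv}. It is nearly flat on a strip of width of order $1/m$, which is the scale at which Lemma~\ref{lem:curvature} uses Bernstein's inequality.

\begin{lemma}[A flat cut]\label{lem:cut}
Let $j\ge1$, and let $l>2j$ be odd. There is a $j$-flat test with $k=1$ and $q=\frac12$ that has degree at most $2jl$ and satisfies $\gamma(J,[0,1])\le1/(2-4j/l)$.
\end{lemma}
\begin{proof}
Let $T_l$ be the Chebyshev polynomial, and put $F(r)=(T_l(r)/(lr))^2$. Since $l$ is odd, $F$ is an even polynomial with $F(\sin t)=(\sin lt/(l\sin t))^2$. Thus $F(0)=1$, and $0\le F(r)\le\min\{1,(lr)^{-2}\}$ on $[-1,1]$. Define
\[
 J=2w(1-w)+\Psi(r),\qquad \Psi''=(1-F)^j,\qquad \Psi(0)=\Psi'(0)=0 .
\]
The polynomial $\Psi$ is nonnegative on $[-1,1]$, is divisible by $r^{2j+2}$, and has degree $2j(l-1)+2$. Since $w=(u+v)/2$ and $r=u-v$, we have $J_{uu}=J_{vv}=-1+\Psi''\le0$ and $J_{uv}=-1-\Psi''\le0$. The diagonal maximum is $\frac12$. Finally,
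\[
 J(1,0)=\frac12+\int_0^1(1-r)\Psi''(r)\,dr\ge1-j\int_0^1F\ge1-\frac{2j}l.\qedhere
\]
\end{proof}

\begin{lemma}[Flattening]\label{lem:flatten}
For every balanced test $J$, integer $j\ge1$, and $\varepsilon>0$, there is a $j$-flat test $J'$ with the same $q$ and with $|J'-J|\le\varepsilon$ on the cube.
\end{lemma}
The proof is in Appendix~\ref{app:flatten}.

\section{Offline and Online Results Transfer}
\begin{theorem}[Degree-dependent coefficients]\label{thm:main}
For every $\zeta\in(1/2,1]$ there is $c_1>0$ such that
\[
 \frac12+\frac{c_1}m\le\aon(m,\zeta)\le\aoff(m,\zeta)\qquad(m\ge2).
\]
Under Hypothesis~\ref{hyp}, there is also a constant $c_2$, depending only on $\delta_0$, such that
\[
 \aoff(m,\zeta)\le\frac12+\frac{c_2}m\quad(m\ge2,\ 0\le\zeta\le1),
 \qquad\text{and}\qquad\lim_{m\to\infty}\aoff(m,0)=\chi .
\]
\end{theorem}
\begin{proof}
The first inequality is Corollary~\ref{cor:online}. For the second, let $f\ne0$ be an offline objective. By Lemma~\ref{lem:sample}, the function $f/(4f(\frac12\one))$ has values in $[0,1]$, and its maximum over $K$ is at least $\frac14$. Run an online learner on this function in every round, and return a uniformly chosen action. Polynomially many rounds make the loss in the coefficient smaller than any fixed $\varepsilon$.

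For the upper bound, apply Theorem~\ref{thm:hard} to the test of Lemma~\ref{lem:cut}, with $j=j_0$ and with $l$ the largest odd integer not exceeding $m/(2j_0)$. For large $m$, its gap is $\frac12+O(j_0^2/m)$. A lift of $[0,1]$ is a full cube, so it contains every $\zeta\one$. Enlarging $c_2$ covers the remaining values of $m$.

The algorithm of \cite{cglsz} gives $\aoff(m,0)\ge\chi$ for all $m$. Conversely, take a balanced test with $\gamma(J,[\zero,q])<\chi+\varepsilon$. Lemma~\ref{lem:flatten} gives a $j_0$-flat test with gap below $\chi+2\varepsilon$. By Theorem~\ref{thm:hard}, $\aoff(m,0)\le\chi+2\varepsilon$ once $m$ is at least the degree of that test.
\end{proof}

\section{Extension to Discrete Submodular Optimization}
The \emph{degree} of a set function is the degree of its multilinear extension. For fixed degree, a value oracle and a list of coefficients are polynomially equivalent by M\"obius inversion.

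\begin{corollary}[Set functions of bounded degree]\label{cor:sets}
There is an absolute constant $c>0$ such that nonnegative submodular set functions of degree at most $m$ have a polynomial-time $(\frac12+c/m)$-approximation without constraints. Under Hypothesis~\ref{hyp}, no coefficient above $\frac12+c_2/m$ is attainable in polynomial time. Under the same hypothesis, the best polynomial-time coefficient for a partition matroid constraint tends to $\chi$ as $m\to\infty$.
\end{corollary}
\begin{proof}
The multilinear extension belongs to $\cP_m$. Apply Theorem~\ref{thm:main} with $K=Q$ and round the coordinates independently. The matroid coefficient $\chi-\varepsilon$ is attained in \cite{cglsz}.

For the upper bounds, restrict the polynomial of Lemma~\ref{lem:compile} to the vertices of the cube. This gives a nonnegative submodular set function of degree at most $m$. In the proof of Theorem~\ref{thm:hard}, the good point is a vertex and the bound $S+\epsilon'$ holds on all of $K$, so that proof applies unchanged. The vertices of the cube in a lift of $[\zero,q]$ are the independent sets of the partition matroid with capacities $q_iN$.
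\end{proof}

\section{Conclusions}
When the feasible set extends past the center of the cube, degree $m$ is worth an additive $\Theta(1/m)$ over the oracle coefficient, online and offline. For arbitrary down-closed constraints, explicit polynomials of large constant degree are essentially as hard as black boxes.

We have not optimized $c_1$ or $c_2$, and our $c_1$ is very small. The rate of convergence in \eqref{eq:limit} remains open. So does the question of whether the upper bounds follow from $\mathrm P\ne\mathrm{NP}$ alone. Our hard objectives are submodular because of cancellation among many views. It is open whether the same limits hold for sums of constant-size functions that are individually submodular.

\appendix
\section{Standard Facts}
The following sampling bound is standard; compare \cite{fmv}.
\begin{lemma}\label{lem:sample}
For $f\in\cP_m$ and $o,a,b\in Q$, we have $f(oa+\ob b)\ge(\min_ia_i)(1-\max_ib_i)f(o)$. In particular, $\max_Qf\le4f(\frac12\one)$.
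\end{lemma}
\begin{proof}
Let $\beta=\max_ib_i$. If $\beta>0$, then $o+\ob b$ lies a fraction $\beta$ of the way from $o$ to $o+\ob b/\beta\in Q$. Concavity and nonnegativity give $f(o+\ob b)\ge(1-\beta)f(o)$, which is trivial for $\beta=0$. The same argument along $-o(\one-a)$ gives the other factor. For the last claim take $a=b=\frac12\one$.
\end{proof}

We use two classical inequalities for a univariate polynomial $P$ of degree at most $m$ \cite{be}. Markov's inequality states that $\max_{[0,1]}|P'|\le2m^2\max_{[0,1]}|P|$. Bernstein's inequality states that $|P'(a)|\le m(h^2-a^2)^{-1/2}\max_{[-h,h]}|P|$ for $|a|<h$. We also use the line--point test of Arora and Sudan \cite{as} in the following form.

\begin{theorem}[{\cite[Theorem~1.5]{hkss}}]\label{thm:ldt}
There is an absolute constant $\tau>0$ with the following property. Let $\epsilon>\epsilon_0>(\nu/p)^\tau$, let $T:\F_p^r\to\F_p$, and assign to every line a polynomial of degree at most $\nu$. Suppose that $T$ agrees with the assigned polynomial at a random point of a random line with probability at least $\epsilon$. Then $T$ agrees with some polynomial of total degree at most $\nu$ on at least an $\epsilon-\epsilon_0$ fraction of $\F_p^r$.
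\end{theorem}

\section{Proof of Lemma~\ref{lem:flatten}}\label{app:flatten}
We use a polynomial form of the logarithmic cutoff in \cite{vondrak}. Implicit constants depend only on $J$, $q$, and $j$. Put $t=\norm r^2/k\in[0,1]$ and, for a large integer $L$,
\[
 \varphi(t)=\frac1L\sum_{l=1}^L\varphi_l(t),\qquad \varphi_l(t)=\bigl(1-(1-t)^{2^l}\bigr)^j .
\]
Then $0\le\varphi\le1$, and $t^j$ divides $\varphi$. Differentiation and $1-t\le e^{-t}$ give
\[
 t|\varphi_l'|+t^2|\varphi_l''|=O\bigl(\min\{2^lt,(2^lt)^{-1}\}\bigr),\qquad t(1-\varphi_l)=O(2^{-l}).
\]
Summing over $l$ yields $t|\varphi'|+t^2|\varphi''|+t(1-\varphi)=O(1/L)$.

Let $J_1=J(w,w)+\varphi(t)\Psi=(1-\varphi)J(w,w)+\varphi J(u,v)$, which is nonnegative. Balance gives $\Psi=O(t)$ and $\nabla\Psi=O(\sqrt t)$, while $\nabla t=O(\sqrt t)$ and $\nabla^2t=O(1)$. Hence $J_1=J+O(1/L)$. By the product rule in the variables $(u,v)$,
\[
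 \nabla^2J_1=(1-\varphi)\,\nabla^2[J(w,w)]+\varphi\,\nabla^2J+O(1/L).
\]
Both Hessians on the right are entrywise nonpositive. The polynomial $k^2-(\sum_iw_i)^2$ is nonnegative, depends only on $w$, and has constant, strictly negative Hessian entries. Adding it to $J_1$ with a suitable rational coefficient of order $1/L$ gives a $j$-flat test within $O(1/L)$ of $J$.\qed

\begin{thebibliography}{99}\small
\bibitem{ad} V.~Aggarwal and D.~Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
\bibitem{al} V.~Aggarwal and Y.~Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem{as} S.~Arora and M.~Sudan. Improved low-degree testing and its applications. \emph{Combinatorica}, 2003.
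\bibitem{austrin} P.~Austrin. Improved inapproximability for submodular maximization. \emph{APPROX}, 2010. arXiv:1004.3777.
\bibitem{be} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{bfns} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. \emph{SIAM J. Comput.}, 2015.
\bibitem{cw} M.~Charikar and A.~Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. \emph{FOCS}, 2004.
\bibitem{cfk} L.~Chen, M.~Feldman, and A.~Karbasi. Unconstrained submodular maximization with constant adaptive complexity. \emph{STOC}, 2019.
\bibitem{cglsz} S.~Chen, Y.~Gao, K.~Lin, X.~Sun, and J.~Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
\bibitem{dv} S.~Dobzinski and J.~Vondr\'ak. From query complexity to computational complexity. \emph{STOC}, 2012.
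\bibitem{du} D.~Du. Concave roofs and downward recovery for DR-submodular polynomial maximization. arXiv:2610.04027.
\bibitem{fl} U.~Feige and M.~Langberg. The RPR$^2$ rounding technique for semidefinite programs. \emph{J. Algorithms}, 2006.
\bibitem{fmv} U.~Feige, V.~Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.}, 2011.
\bibitem{gw} M.~Goemans and D.~Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 1995.
\bibitem{hkss} P.~Harsha, M.~Kumar, R.~Saptharishi, and M.~Sudan. An improved line-point low-degree test. arXiv:2311.12752.
\bibitem{hastad} J.~H\aa stad. Every 2-CSP allows nontrivial approximation. \emph{Computational Complexity}, 2008.
\bibitem{khot} S.~Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. \emph{SIAM J. Comput.}, 2006.
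\bibitem{pa} M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. \emph{NeurIPS}, 2024.
\bibitem{trevisan} L.~Trevisan. Parallel approximation algorithms by positive linear programming. \emph{Algorithmica}, 1998.
\bibitem{vv} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 1986.
\bibitem{vondrak} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 2013.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
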